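# Three Storage Allocations Cover Every Unsplittable Flow on a Path

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the *price of contiguity*: the loss incurred when a solution of the unsplittable flow problem on paths (UFPP) must be turned into a solution of the storage allocation problem (SAP), in which each task holds one contiguous range of the resource along its whole path. We show that, for arbitrary capacities and demands, every UFPP solution can be partitioned into three SAP solutions, and that two do not suffice even if all tasks are small. The previous bound was 80. If only one heavy SAP solution is wanted, the price is strictly less than 3: the worst-case ratio between the two optima lies between $5/2$ and $8/3$. This ratio tends to 2 as the tasks become small relative to their bottlenecks, and it is exactly 3 on rings. Our algorithms color a placement of the tasks in the style of Gergov. As applications we obtain a $31/4$-approximation algorithm for dynamic storage allocation with non-uniform capacities, and a 10-approximation algorithm for Round-SAP and Round-UFP under the no-bottleneck assumption.

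**Keywords** Approximation algorithms · Fractional coloring · Rectangle packing · Storage allocation · Unsplittable flow

## 1 Introduction

The UNSPLITTABLE FLOW PROBLEM ON PATHS (UFPP) and the STORAGE ALLOCATION PROBLEM (SAP) have the same input. There is a path with a set $E$ of $m$ edges of capacities $c_e>0$, and there is a set $J$ of $n$ tasks. Task $j$ has a nonempty subpath $I_j\subseteq E$, a demand $d_j>0$ and a weight $w_j\ge 0$. Its *bottleneck* is $b(j)=\min_{e\in I_j}c_e$.

A set $S\subseteq J$ is a *UFPP solution* if, on every edge $e$, the tasks of $S$ that use $e$ have total demand at most $c_e$. It is a *SAP solution* if there are heights $h(j)\geq 0$ such that

1. $h(j)+d_j\le b(j)$ for every $j\in S$, and
2. the ranges $[h(i),h(i)+d_i)$ and $[h(j),h(j)+d_j)$ are disjoint whenever $i,j\in S$ are distinct and $I_i\cap I_j\ne\emptyset$.

We write $\mathrm{OPT}_{\mathrm{UFPP}}$ and $\mathrm{OPT}_{\mathrm{SAP}}$ for the maximum weights of the two kinds of solutions. A set of tasks is *$\delta$-small* if $d_j\le\delta\, b(j)$ for each of its tasks. The *no-bottleneck assumption* (NBA) states that $\max_j d_j\le\min_e c_e$. On a *ring*, a solution also selects one of the two arcs between the endpoints of each task as its route $I_j$.

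In terms of memory, a UFPP solution never asks for more space than is available, while a SAP solution also gives each object a fixed block of addresses. The second requirement is strictly stronger, and we ask exactly how much it costs. Given a UFPP solution, how many SAP solutions are needed to cover it? How much of its weight can one SAP solution keep? By what factor must the capacities grow for all of it to fit?

### 1.1 Related Work

Chen et al. [7] gave a UFPP solution with uniform capacities that is not a SAP solution. Bar-Noy et al. [2] and Bar-Yehuda et al. [3] approximated SAP with uniform capacities by converting UFPP solutions. Their conversions use algorithms for DYNAMIC STORAGE ALLOCATION (DSA), where all tasks must be packed in a strip of minimum height.

Bar-Yehuda, Beder and Rawitz [4] gave the first constant factor approximation for SAP with arbitrary capacities, with ratio $9+\varepsilon$, building on the work of Bonsma et al. [5] on UFPP. For small tasks they convert a fractional UFPP solution at a loss of $4+\varepsilon$. They point out that a conversion for non-uniform capacities is missing. They also propose a non-uniform version of DSA: find the least $\rho$ such that all tasks can be packed under the capacities $\rho c$.

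Mömke and Wiese improved the ratio for SAP to $2+\varepsilon$ [13], and to $63/32+\varepsilon$ for uniform capacities [14]. UFPP admits a PTAS [10]. As reported by Kar et al. [11], the full version of [13] shows that every UFPP solution can be partitioned into 80 SAP solutions. We know of no better bound for general instances, on either the number of solutions or the weight.

Round-UFP and Round-SAP ask for a partition of $J$ into the fewest UFPP solutions and the fewest SAP solutions, respectively. Under the NBA, Kar et al. [11] obtained ratio 12 for Round-UFP. For Round-SAP they obtained ratio 24 and asymptotic ratio $16+\varepsilon$.

Our techniques are closest to two earlier works. Gergov [8] introduced *2-allocations*, which place the tasks in a strip of height equal to the maximum load so that no point is covered three times. In [9] he colored a 2-allocation with three colors to obtain his bound of three times the load for DSA. For uniform capacities this already gives a partition into three SAP solutions. In work on dynamic bin packing, Ren and Tang [15], extending Kumar and Rudra [12], filled the region under a non-uniform load profile from the top down with no triple overlap. The existence of such a placement is therefore not new.

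### 1.2 Our Contribution

The table gives the worst-case answers to the three questions.

| | SAP solutions needed | $\mathrm{OPT}_{\mathrm{UFPP}}/\mathrm{OPT}_{\mathrm{SAP}}$ | Capacity factor |
|---|---|---|---|
| Paths | $3$ | in $[5/2,\,8/3]$ | in $[2,\,31/4]$ |
| Paths, $\delta$-small, $\delta\to0$ | $3$ | $2$ | $2$ |
| Rings | $3$ | $3$ | in $[3,\,31/4]$ |

The partition into three solutions is a short combination of the ideas of [9] and [15]. We run a Gergov-type placement downward from the capacity profile and observe that each task overlaps at most two earlier ones. This brings the bound of 80 down to the optimal value, and it works unchanged on rings.

Going below 3 for weights takes a new argument, which must fail on rings. We show that on a path all overlaps occur between neighbors in a list that evolves by merging consecutive items. By undoing the merges one at a time, we give every task three of eight colors so that overlapping tasks share no color. We are not aware of an earlier bound below 3, even for uniform capacities. We do not determine the exact ratio within $[5/2,8/3]$.

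For small tasks we give a conversion of the kind sought in [4]. It loses a factor of $2+\varepsilon$, and no conversion can lose less than 2. We also approximate the non-uniform version of DSA, and we improve the NBA ratios of [11] to 10. Our weight bounds compare SAP with UFPP; they do not improve the approximation ratio of [13] for SAP itself.

### 1.3 Paper Organization

Section 2 fixes notation and Sect. 3 states the theorems. Section 4 presents the placement algorithm and the partition into three solutions, and Sect. 5 proves the bound of $8/3$. Capacity augmentation and small tasks are treated in Sect. 6, and the round problems in Sect. 7. Section 8 contains the lower bounds and Sect. 9 lists open questions.

## 2 Preliminaries

The *load* of a task set $S$ on an edge $e$ is the total demand of the tasks of $S$ that use $e$. A *placement* of $S$ is a function $h$ with $0\le h(j)\le b(j)-d_j$ for every $j\in S$. Given a placement, the *top* of $j$ is $u(j)=h(j)+d_j$, and its *rectangle* is
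$$R(j)=I_j\times[h(j),u(j)).$$
Two tasks *overlap* if their rectangles intersect. This relation defines the *overlap graph* of the placement. The *depth* of the placement is the largest number of rectangles with a common point.

The next two facts are immediate from the definitions. The second is a special case of [4, Observation 2].

**Observation 1** *An independent set in the overlap graph of a placement is a SAP solution.*

**Observation 2** *If every task has bottleneck $C$, then a SAP solution has load at most $C$ on every edge.*

## 3 Statement of Results

Capacities and demands are arbitrary unless a restriction is stated. On rings, our algorithms keep the routes of the given UFPP solution.

**Theorem 1** *Every UFPP solution on a path or a ring can be partitioned into three SAP solutions in polynomial time. On a path, $O((n+m)\log(n+m))$ operations suffice.*

In particular, $\mathrm{OPT}_{\mathrm{UFPP}}\le3\,\mathrm{OPT}_{\mathrm{SAP}}$ on rings. Also, an $\alpha$-approximation algorithm for Round-UFP gives a $3\alpha$-approximation algorithm for Round-SAP.

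**Theorem 2** *Given a UFPP solution $S$ on a path, one can compute in polynomial time eight SAP solutions $S_1,\dots,S_8\subseteq S$ such that every task of $S$ belongs to exactly three of them. Consequently, $\mathrm{OPT}_{\mathrm{UFPP}}\le\frac83\,\mathrm{OPT}_{\mathrm{SAP}}$.*

**Theorem 3** *Every UFPP solution on a path or a ring is a SAP solution for the capacities $\frac{31}{4}c$, and suitable heights can be computed in polynomial time.*

**Theorem 4** *For every $\varepsilon>0$ there is a $\delta>0$ such that, given a $\delta$-small UFPP solution $S$ on a path, one can compute in polynomial time*

*(a) heights that make $S$ a SAP solution for the capacities $(2+\varepsilon)c$, and*

*(b) a SAP solution $S'\subseteq S$ for the capacities $c$ with $w(S')\ge w(S)/(2+\varepsilon)$.*

For non-uniform DSA on a path, let $\rho_0$ be the maximum over the edges of the load of $J$ divided by the capacity. The optimum is at least $\rho_0$, and $J$ is a UFPP solution for $\rho_0c$. Thus Theorem 3 gives a $31/4$-approximation algorithm. Theorem 4(a) gives ratio $2+\varepsilon$ when $J$ is $\delta$-small with respect to $\rho_0c$.

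**Theorem 5** *On paths and under the NBA, there is a polynomial time 10-approximation algorithm for both Round-SAP and Round-UFP.*

**Theorem 6** *Let $\delta>0$. Each of the following exists, with unit weights and under the NBA.*

*(a) A $\delta$-small UFPP solution on a path that is not the union of two SAP solutions.*

*(b) An instance on a path with $\mathrm{OPT}_{\mathrm{UFPP}}\ge\frac52\,\mathrm{OPT}_{\mathrm{SAP}}$.*

*(c) A $\delta$-small UFPP solution on a path such that no SAP solution contains more than half of its tasks, and which is not a SAP solution for $\rho c$ with any $\rho<2$.*

*(d) A UFPP solution with three tasks on a ring such that, under any routing, no SAP solution contains two of them, and they do not form a SAP solution for $\rho c$ with any $\rho<3$.*

## 4 Three Solutions Suffice

This section is devoted to Theorem 1. Throughout, $S$ is a UFPP solution on a path or a ring.

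### 4.1 Placing Tasks from the Top

Algorithm **Descend** keeps a set $X$ of *active* edges. Each active edge builds a stack of tasks that hangs down from its capacity, and $y_e$ is the bottom of the stack of $e$. An edge may take a task only if it is the only active edge of that task.

**Algorithm 1: Descend**$(S,c)$

```
1: X ← E;  U ← S;  y_e ← c_e for every e ∈ E
2: while X ≠ ∅ do
3:     select an edge x ∈ X with maximum y_x
4:     if some j ∈ U satisfies I_j ∩ X = {x} then
5:         h(j) ← y_x − d_j;  y_x ← h(j);  U ← U \ {j}      (x places j)
6:     else
7:         X ← X \ {x}                                      (x retires)
8: return h
```

There are at most $n+m$ iterations. The *level* of an iteration is the value of $y_x$ in Line 3. Since $X$ shrinks and the values $y_e$ never grow, the levels are non-increasing. The top of a task equals the level of the iteration that places it.

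**Lemma 3** *Throughout the run, every task of $U$ uses an active edge. All tasks of $S$ are placed, and $h$ is a placement.*

*Proof* The first claim holds initially. An edge retires only if it is not the sole active edge of any task of $U$, so the claim is preserved. At the end $X=\emptyset$, and hence $U=\emptyset$.

Suppose that $x$ places $j$. Then $c_x-h(j)$ is the total demand of the tasks placed by $x$ so far, including $j$. They all use $x$, and $S$ is a UFPP solution, so $h(j)\ge0$.

Clearly $u(j)\le c_x$. Any other edge $e\in I_j$ retired in an earlier iteration, whose level was at most $c_e$. Levels are non-increasing, so $u(j)\le c_e$. Thus $u(j)\le b(j)$. □

The *current task* of an active edge is the last task it has placed, if there is one.

**Lemma 4** *Suppose that $x$ places $j$, and that $j$ overlaps a task $i$ that was placed earlier. Then at this moment $i$ is the current task of an active edge $z\neq x$, and $z$ and $x$ are consecutive among the active edges (cyclically, on a ring).*

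*Proof* Let $z$ be the edge that placed $i$. Just after it did so, we had $y_z=h(i)$. Suppose that $z$ is selected again no later than in the iteration that places $j$. The first such iteration has level $h(i)$, so $u(j)\le h(i)$. This is impossible because $i$ and $j$ overlap. Hence $z$ is still active, $z\ne x$, and $i$ is the current task of $z$.

Since $X$ only shrinks, we still have $I_i\cap X=\{z\}$, and also $I_j\cap X=\{x\}$. The routes $I_i$ and $I_j$ share an edge, so their union is connected. It contains $z$ and $x$ and no other active edge. Therefore $z$ and $x$ are consecutive. □

### 4.2 Coloring the Placement

**Lemma 5** *Each task overlaps at most two tasks that were placed before it. On a path, the placement has depth at most 2.*

*Proof* An active edge is consecutive to at most two active edges, and each of them has at most one current task. So the first claim follows from Lemma 4.

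Now suppose that three rectangles on a path have a common point. Let $j$ be the last of the three tasks to be placed, and let $x$ be the edge that places it. By Lemma 4, the other two are the current tasks of the active edges just left and just right of $x$. Neither of them uses $x$, so their paths are disjoint, a contradiction. □

*Proof of Theorem 1* Run **Descend** and color the tasks greedily in the order of placement. By Lemma 5 three colors suffice, and by Observation 1 each color class is a SAP solution. This takes polynomial time.

On a path, store $X$ both in a heap and in a linked list. Let $x^-$ and $x^+$ be the active neighbors of $x$, with sentinels beyond the ends of the path. By Lemma 3, a task of $U$ passes the test in Line 4 if and only if its path lies strictly between $x^-$ and $x^+$. Store $U$ in a balanced search tree ordered by first edge, in which each subtree records its leftmost last edge. Among the tasks that start to the right of $x^-$, we can then find one that ends first, and compare its last edge with $x^+$. Each iteration thus takes $O(\log(n+m))$ operations. To color a task we inspect only the current tasks of $x^-$ and $x^+$. □

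## 5 Keeping Three Eighths of the Weight

Here we prove Theorem 2. We first describe the overlap graph on a path in purely combinatorial terms, and then color it fractionally.

### 5.1 Merge Sequences

**Definition 1** A *merge sequence* is a sequence $L_0,\dots,L_N$ of lists of distinct items, in which $L_t$ is obtained from $L_{t-1}$ by replacing a nonempty block of consecutive items with one item that has not appeared before. Two items are *neighbors* if they are consecutive in at least one of the lists.

**Lemma 6** *Let $h$ be computed by **Descend** on a path. There is a merge sequence whose items include all tasks of $S$, and in which any two overlapping tasks are neighbors.*

*Proof* Each item will be *carried* by an edge, each edge carries at most one item at a time, and items are listed in the order of their edges. In $L_0$ every edge carries a dummy item. Whenever an edge $x$ places a task $j$, we form the next list by deleting all items carried by edges of $I_j$ and letting $x$ carry $j$. We claim that the following hold throughout the run.

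(i) Every active edge carries an item, and this item is its current task if it has one.

(ii) If a task $i$ is in the list, then the edge carrying $i$ is the only edge of $I_i$ that carries an item.

Property (i) holds because $I_j\cap X=\{x\}$. The only active edge that loses its item is $x$, and it receives $j$.

Property (ii) holds when $i$ is inserted. It remains true while $i$ stays in the list, because by (i) an edge that receives a task was already carrying an item. Thus an edge without an item never gains one.

The deleted items form a block since $I_j$ is a subpath, and the block is nonempty by (i). So the lists form a merge sequence.

Suppose that $j$ overlaps an earlier task $i$, and consider the list formed when $j$ is placed. By Lemma 4 and (i), this list contains $i$. By (ii), the subpath $I_i\cup I_j$ carries no items other than $i$ and $j$. Hence they are consecutive in this list. □

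### 5.2 Three Colors out of Eight

A *triple* is a 3-element subset of $\{0,\dots,7\}$. A list of triples is *good* if consecutive triples are disjoint and triples at distance two are different. The second condition is what allows a merge to be undone.

**Lemma 7** *If $(P,A,V,B,Q)$ is a good list, then there are triples $V_1,V_2$ such that $(P,A,V_1,V_2,B,Q)$ is good.*

*Proof* Let $k=|A\cap B|$. Both $A$ and $B$ avoid $V$, so $|A\cup B|\le5$ and $k\ge1$. Since $A\ne B$, we have $k\le2$. The complement $Z$ of $A\cup B$ has $k+2$ elements.

Choose an ordered pair $(Z_1,Z_2)$ of disjoint $k$-element subsets of $Z$. There are six choices, both for $k=1$ and for $k=2$. Define
$$V_1=(B\setminus A)\cup Z_1,\qquad V_2=(A\setminus B)\cup Z_2 .$$
These are triples, and $A\cap V_1=V_1\cap V_2=V_2\cap B=\emptyset$. Neither of them meets the nonempty set $A\cap B$, so $V_1\ne B$ and $V_2\ne A$.

It remains to ensure that $V_1\ne P$ and $V_2\ne Q$. The equation $V_1=P$ determines $Z_1$, so it holds for at most two of the six choices. The same is true of $V_2=Q$. At least two choices are left. □

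**Lemma 8** *Given a merge sequence, one can assign triples to its items in polynomial time so that neighbors receive disjoint triples.*

*Proof* We may assume that each replaced block has one or two items, since a longer block can be merged two items at a time through auxiliary items. We also pad both ends of all lists with two auxiliary items that are never replaced. Neither change destroys a pair of neighbors.

We assign triples backward, so that $L_N,L_{N-1},\dots,L_0$ become good in turn. The item in position $s$ of $L_N$ receives $\{3s,3s+1,3s+2\}$ modulo 8. This makes $L_N$ good.

Assume that $L_t$ is good, and let $v$ be its new item. The items that $v$ replaced occur in none of $L_t,\dots,L_N$, so they have no triples yet. If $v$ replaced one item, give that item the triple of $v$. If $v$ replaced two items, apply Lemma 7 to the five triples of $L_t$ centered at $v$, and give the two items $V_1$ and $V_2$.

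In the latter case, Lemma 7 covers every pair of $L_{t-1}$ at distance at most two that involves one of the two items. Any other such pair lies on one side of the block and has the same distance in $L_t$. So in both cases $L_{t-1}$ is good.

In the end all lists are good, and in particular neighbors have disjoint triples. □

*Proof of Theorem 2* Run **Descend**, build the merge sequence of Lemma 6, and apply Lemma 8. For $k=1,\dots,8$, let $S_k$ consist of the tasks whose triple contains $k-1$. Overlapping tasks have disjoint triples, so each $S_k$ is a SAP solution by Observation 1. Every task belongs to exactly three of these sets. Hence $\sum_kw(S_k)=3w(S)$, and the heaviest set has weight at least $\frac38w(S)$. □

## 6 Augmenting the Capacities

We turn to Theorems 3 and 4. Both proofs stack strips of geometrically increasing height, as in [4]. The difference is that the strip of a task is chosen using its position in the output of **Descend**, rather than its bottleneck alone.

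### 6.1 Arbitrary Tasks

The three color classes take turns, much like the rays in the cyclic search strategy of Baeza-Yates et al. [1].

*Proof of Theorem 3* Let $h$ be the output of **Descend**, and let $\chi:S\to\{0,1,2\}$ be the coloring from the proof of Theorem 1. For each task $j$, let $t(j)$ be the unique integer $t\equiv\chi(j)\pmod 3$ with
$$(3/2)^{t-3}<u(j)\le(3/2)^{t}.$$
Define $h'(j)=h(j)+2\,(3/2)^{t(j)}$.

The tasks with $t(j)=t$ now lie in the strip $[2(3/2)^t,\,2(3/2)^{t+1})$, and these strips are pairwise disjoint. Tasks in the same strip have the same color and were lifted by the same amount, so they do not overlap. Finally,
$$h'(j)+d_j=u(j)+2\,(3/2)^{t(j)}<\Bigl(1+2\cdot\frac{27}{8}\Bigr)u(j)\le\frac{31}{4}\,b(j).\qquad\square$$

### 6.2 Small Tasks

For small tasks we use the depth of the placement in place of its coloring, together with the following result on DSA.

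**Theorem 7** (Buchsbaum et al. [6]) *There is a constant $K$ such that tasks on a path, with load at most $L$ on every edge and with demands at most $D$, can be packed without overlap in a strip of height $L+KD^{1/7}L^{6/7}$ in polynomial time.*

The result is stated in [6] for the exact maximum load and demand. The form above follows because the bound increases with both.

We may assume that $\varepsilon\in(0,1]$ is rational. Define
$$q=1+\varepsilon/8,\qquad \rho=2+\varepsilon/2,\qquad \sigma_t=q^t-q^{t-1}\quad(t\in\mathbb Z).$$

**Lemma 9** *There is a $\delta>0$, depending only on $\varepsilon$, such that every $\delta$-small UFPP solution $S$ on a path can be partitioned in polynomial time into sets $S_t$, $t\in\mathbb Z$, with the following properties.*

*(i) Every $j\in S_t$ satisfies $b(j)>q^t$ and $d_j\le\frac{\varepsilon}{6}\sigma_t$.*

*(ii) $S_t$ can be packed without overlap in a strip of height $\rho\sigma_t$ in polynomial time.*

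*Proof* Run **Descend** on $S$, and define
$$\kappa(j)=\begin{cases}u(j)&\text{if }u(j)\ge\sqrt\delta\,b(j),\\ b(j)&\text{otherwise.}\end{cases}$$
Let $S_t=\{j\in S:q^t<\kappa(j)\le q^{t+1}\}$. Since $\kappa(j)\le b(j)$, every $j\in S_t$ has $b(j)>q^t$.

Put $D_t=\sqrt\delta\,q^{t+1}$ and let $j\in S_t$. In the first case of the definition, $d_j\le\delta b(j)\le\sqrt\delta\,u(j)\le D_t$, and $R(j)$ lies between the heights $q^t-D_t$ and $q^{t+1}$. In the second case, $d_j\le u(j)<\sqrt\delta\,b(j)\le D_t$, and $R(j)$ lies between the heights $0$ and $D_t$.

These two ranges have total length $q\sigma_t+2D_t$. By Lemma 5 no point is covered more than twice. Thus $S_t$ has load at most $2q\sigma_t+4D_t$ on every edge, and its demands are at most $D_t$.

Now $D_t=\gamma\sigma_t$, where $\gamma=\sqrt\delta\,q^2/(q-1)$ does not depend on $t$. By Theorem 7, $S_t$ can be packed in height
$$\Bigl(2q+4\gamma+K\gamma^{1/7}(2q+4\gamma)^{6/7}\Bigr)\sigma_t .$$
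As $\delta\to0$, we have $\gamma\to0$, and the coefficient of $\sigma_t$ tends to $2q=2+\varepsilon/4<\rho$. So both properties hold once $\delta$ is small enough. At most $n$ of the sets are nonempty, so the running time is polynomial. □

*Proof of Theorem 4* Take the sets $S_t$ of Lemma 9. For (a), put the packing of $S_t$ in the strip $[\rho q^{t-1},\rho q^t)$. These strips are pairwise disjoint, and the top of each $j\in S_t$ is at most $\rho q^t<\rho\, b(j)$.

For (b), fix $t$. Let $H=\rho\sigma_t$, and let $g$ be the height function that packs $S_t$ in $[0,H)$. For $a\in[0,H)$ define $g_a(j)=(g(j)-a)\bmod H$, and keep the tasks with $g_a(j)+d_j\le\sigma_t$.

The rotation $y\mapsto(y-a)\bmod H$ is a bijection of $[0,H)$. It maps the range of a kept task onto $[g_a(j),g_a(j)+d_j)$. Hence the kept tasks do not overlap at the heights $q^{t-1}+g_a(j)$. They lie in the strip $[q^{t-1},q^t)$, which is below their bottlenecks. The union of the kept tasks over all $t$ is therefore a SAP solution.

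If $a$ is uniformly random, then $j$ is kept with probability
$$\frac{\sigma_t-d_j}{H}\ge\frac{1-\varepsilon/6}{2+\varepsilon/2}\ge\frac1{2+\varepsilon},$$
where the last inequality uses $\varepsilon\le 1$. So some $a$ keeps weight at least $w(S_t)/(2+\varepsilon)$. The values of $a$ that keep $j$ form a closed cyclic interval ending at $g(j)$. Hence a best value of $a$ is found among the numbers $g(j)$, $j\in S_t$. □

## 7 Packing in Rounds

To prove Theorem 5 we cut the output of **Descend** along horizontal lines. Cutting arguments of this kind are also used in [11, 15].

Scale the instance so that $\min_ec_e=1$. By the NBA, $d_j\le1\le b(j)$ for every task. Let $r$ be the least positive integer such that $J$ is a UFPP solution for the capacities $rc$. Both Round-UFP and Round-SAP need at least $r$ rounds.

Run **Descend** on $J$ with the capacities $rc$, so that $u(j)\le r\,b(j)$ for every $j$. For each integer $s\ge1$, let $J_s=\{j:s-1<u(j)\le s\}$. A *row* is a set of tasks packed without overlap in a strip of height 1.

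**Lemma 10** *Each set $J_s$ can be partitioned into five rows in polynomial time.*

*Proof* The tasks of $J_s$ with $h(j)\ge s-1$ lie in the strip $[s-1,s)$. Their three color classes form three rows.

The rectangles of the remaining tasks all meet the height $s-1$. By Lemma 5, each edge is used by at most two of these tasks. Interval graphs are perfect, so these tasks split into two sets of pairwise disjoint paths. Since all demands are at most 1, each of the two sets is a row. □

*Proof of Theorem 5* We use $10r$ rounds, indexed by the pairs $(s\bmod 2r,\;i)$ with $i\in\{1,\dots,5\}$. Put the $i$th row of $J_s$ in round $(s\bmod 2r,\;i)$, in the strip $[k-1,k)$, where $k=\lceil s/(2r)\rceil$. Different rows in the same round have different values of $k$, so they do not overlap.

It remains to check that $b(j)\ge k$ for every $j\in J_s$. This is clear for $k=1$. For $k\ge2$,
$$b(j)\ge\frac{u(j)}r>\frac{s-1}r\ge2(k-1)\ge k .$$
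Thus every round is a SAP solution, and hence also a UFPP solution. □

## 8 Lower Bounds

Parts (a) and (b) of Theorem 6 use a common construction, with parameters $0<\mu<C$. The path has seven edges $e_1,\dots,e_7$ with capacities
$$C,\quad 2C,\quad C,\quad 2C-\mu,\quad C,\quad 2C,\quad C .$$
There are five groups of tasks, and the tasks in a group have the same path.

| Group | Edges | Total demand |
|---|---|---|
| $A$ | $e_1,e_2$ | $C$ |
| $A'$ | $e_2,e_3,e_4$ | $C-\mu$ |
| $M$ | $e_2,\dots,e_6$ | $\mu$ |
| $B'$ | $e_4,e_5,e_6$ | $C-\mu$ |
| $B$ | $e_6,e_7$ | $C$ |

The load of every edge equals its capacity, so the tasks form a UFPP solution. Every task has bottleneck $C$, so the NBA holds and Observation 2 applies.

*Proof of Theorem 6* Fix an integer $p\ge1/\delta$.

(a) Let $C=p(p+1)$ and $\mu=p$. Each of $A$ and $B$ consists of $p$ tasks of demand $p+1$. Each of $A'$ and $B'$ consists of $p$ tasks of demand $p$, and $M$ is a single task of demand $p$. All tasks are $(1/p)$-small.

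Suppose that the tasks are the union of two SAP solutions, which we may take to be disjoint. By Observation 2, both have load exactly $C$ on $e_2$. If one of them contains $a$ tasks of $A$ and $k$ tasks of $A'\cup M$, then
$$a(p+1)+kp=p(p+1).$$
Thus $p$ divides $a$, so $a\in\{0,p\}$. It follows that one solution contains all of $A$ and the other contains all of $A'\cup M$.

By symmetry, $B'\cup M$ also lies in a single solution. The solution containing $M$ therefore has load $2C-\mu>C$ on $e_4$, contradicting Observation 2.

(b) Let $C=3$ and $\mu=1$, and let each group be a single task. In the cyclic order $A,A',B',B,M$ the demands are $3,2,2,3,1$. Any two cyclically consecutive tasks share an edge and have total demand greater than 3. By Observation 2, a SAP solution is an independent set in this 5-cycle. Hence $\mathrm{OPT}_{\mathrm{SAP}}\le2$, whereas $\mathrm{OPT}_{\mathrm{UFPP}}=5$.

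(c) We use the capacity profile of [4, Fig. 1a]. Take three edges with capacities $p,2p,p$. Put $p$ tasks of demand 1 on the first two edges, and $p$ tasks of demand 1 on the last two. This is a $(1/p)$-small UFPP solution. All tasks use the middle edge and have bottleneck $p$. By Observation 2, a SAP solution for the capacities $\rho c$ contains at most $\rho p$ of the $2p$ tasks. Both claims follow.

(d) Take a ring of six edges whose capacities alternate between 1 and 2. For each edge of capacity 1, create a task of demand 1 routed over that edge and its two neighbors. The three tasks form a UFPP solution.

Their endpoints are the three antipodal pairs of vertices. So both routes of each task have three edges and bottleneck 1. Two such routes are disjoint only if they are complementary, which cannot happen for different tasks. Hence, under any routing, a SAP solution for the capacities $\rho c$ must give its tasks pairwise disjoint ranges of length 1 inside $[0,\rho)$. It therefore contains at most $\rho$ tasks. □

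## 9 Conclusion

The number of SAP solutions needed to cover a UFPP solution is three in the worst case, on both paths and rings. No constant suffices on trees. Consider a star with $n$ edges of capacity 1 and one edge of capacity $n$, and let each of $n$ unit tasks use its own unit edge and the large edge. All tasks can be routed, but only one can be stored.

Three questions remain open. The first is the exact worst-case value of $\mathrm{OPT}_{\mathrm{UFPP}}/\mathrm{OPT}_{\mathrm{SAP}}$ on paths, which we have confined to $[5/2,8/3]$. Our eight solutions share a single height function, and letting the heights depend on the solution may give a better bound. The second is the exact capacity factor for arbitrary tasks on paths, which lies in $[2,31/4]$. The third is whether two SAP solutions suffice when the capacities are uniform. A positive answer would show that every DSA instance fits in twice its maximum load.
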